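\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vG}{\boldsymbol{G}}
\newcommand{\vH}{\boldsymbol{H}}
\newcommand{\vI}{\boldsymbol{I}}
\newcommand{\vM}{\boldsymbol{M}}
\newcommand{\vP}{\boldsymbol{P}}
\newcommand{\vS}{\boldsymbol{S}}
\newcommand{\vY}{\boldsymbol{Y}}
\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\vtheta}{\boldsymbol{\theta}}
\newcommand{\vTheta}{\boldsymbol{\Theta}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cs}[1]{\tilde{c}_{#1,\mathrm{self}}}
\newcommand{\cn}[1]{\tilde{c}_{#1,\mathrm{nei}}}

\begin{document}

\title{A Reflection Proof of Descent for Decentralized Kernel Ridge Regression}
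\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized kernel ridge regression (KRR) algorithm of Yang, He, He, Yang, and Huang, all nodes minimize their local problems at the same time. Their main theorem says that the global objective does not increase if a self-penalty on each node exceeds a threshold given by a ratio of eigenvalues. We prove it in two short steps. Since a parabola is symmetric, a node acting alone can double its step without increasing the objective. Since each term of the objective is convex and involves at most two nodes, the change caused by the simultaneous step is at most half the total change caused by these doubled steps. The proof uses no block matrices or eigenvalues, and it shows that the threshold is unnecessary: every nonnegative self-penalty works, including zero.
\end{abstract}

\section{Introduction}
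\IEEEPARstart{R}{andom} features (RFs, \cite{rahimi}) turn KRR into a least squares problem of fixed dimension, so that the nodes of a network can learn together by exchanging short coefficient vectors \cite{richards,xu}. Yang \emph{et al.}~\cite{yang} let each node choose its own data-dependent RFs (DDRF) and penalize disagreement between the predictions of neighbors. Their algorithm, DeKRR-DDRF, updates all nodes in parallel. Its theoretical guarantee \cite[Proposition~1]{yang} is that the objective never increases, provided that each node is held back by a sufficiently large self-penalty.

The proof in \cite{yang} is the only one we know for this result. It sums the local descent inequalities, expands the cross terms over the edges, collects them in a block matrix, and splits that matrix into a sum of Gram matrices and a block diagonal remainder. An eigenvalue comparison then controls the remainder, and this is where the threshold comes from.

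Parallel updates have also been studied with two general tools. The first is matrix splitting. For a positive definite system matrix $\vH$ and a symmetric splitting matrix $\vM$, the Householder--John theorem reduces convergence to the positive definiteness of $2\vM-\vH$; see, e.g., \cite[Theorem~4.12]{fawzi}. For scalar variables, sums of squares that each involve two variables correspond to generalized diagonally dominant matrices \cite{boman}, the classical setting of the Jacobi method. DeKRR-DDRF is a block Jacobi method with a proximal term, so its threshold could also be removed along these lines, by assembling $\vH$ and $\vM$, deriving the energy identity of the splitting, and verifying the matrix inequality. The second tool is De Pierro's use of convexity to bound a coupled function by a separable one \cite{depierro}. Related bounds, governed by the number of blocks per term, underlie parallel coordinate descent \cite{richtarik,tappenden}. In these methods, the bound is minimized to design a damped update.

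Here we evaluate De Pierro's bound at the update that the algorithm already makes. The bound then involves only the points at which a single node doubles its step. As is familiar from over-relaxation \cite{varga}, doubling an exact minimization step returns a quadratic to its starting value, and this finishes the proof. Both ingredients are classical. Our contributions are the following:
\begin{itemize}
\item We combine them into a self-contained proof of \cite[Proposition~1]{yang} that only compares function values. No cross term is expanded, and no energy identity or matrix inequality is needed.
\item The proof covers all nonnegative self-penalties and feature matrices of any rank. As a by-product, the iterates converge linearly to the minimizer of the objective.
\end{itemize}

\noindent\textbf{Organization and Notations.} Section~\ref{sec:algo} recalls the model and the algorithm. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:ex} illustrates it on small examples, and Section~\ref{sec:concl} concludes.

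We keep the notation of \cite{yang}. The Euclidean norm is $\|\cdot\|_2$, and the extreme eigenvalues of a symmetric matrix are $\vlambda_{\max}(\cdot)$ and $\vlambda_{\min}(\cdot)$.

\section{Decentralized KRR with Node-specific Features}
\label{sec:algo}
\subsection{Problem Formulation}
The network is an undirected graph on the nodes $1,\ldots,J$, and $\cN_j$ is the set of neighbors of $j$, with $j\notin\cN_j$. Node $j$ holds $N_j$ samples with responses $\vY_j\in\mathbb{R}^{1\times N_j}$, and $N=\sum_jN_j$. It uses $D_j$ features with coefficients $\vtheta_j\in\mathbb{R}^{D_j}$. The matrix $\vZ_{i,j}\in\mathbb{R}^{D_i\times N_j}$ contains the features of node $i$ evaluated on the samples of node $j$. For us, these matrices are arbitrary.

With $\vTheta=[\vtheta_1;\ldots;\vtheta_J]$, a regularization parameter $\lambda>0$, and penalty weights $\cn{j}\geqslant0$, the objective of \cite{yang} is
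\begin{equation}
\begin{aligned}
\cL(\vTheta)=\sum_{j=1}^J\Big\{&\frac1N\|\vtheta_j^\top\vZ_{j,j}-\vY_j\|_2^2+\frac{\lambda}{J}\|\vtheta_j\|_2^2\\
&+\sum_{p\in\cN_j}\cn{j}\|\vtheta_j^\top\vZ_{j,j}-\vtheta_p^\top\vZ_{p,j}\|_2^2\Big\}.
\end{aligned}
\label{eq:L}
\end{equation}
(The inner sum in \cite{yang} also includes $p=j$, which contributes zero.) By a \emph{term} of $\cL$ we mean one of the weighted squared norms in (\ref{eq:L}). Each term is convex and depends on at most two of the blocks $\vtheta_1,\ldots,\vtheta_J$.

\subsection{The Algorithm}
Given $\vTheta^k$ and self-penalties $\cs{j}\geqslant0$, all nodes simultaneously take $\vtheta_j^{k+1}$ to be the minimizer of the strictly convex quadratic
\begin{equation}
\begin{aligned}
F_j(\vtheta)\coloneqq{}&\cL(\vtheta_1^k,\ldots,\vtheta_{j-1}^k,\vtheta,\vtheta_{j+1}^k,\ldots,\vtheta_J^k)\\
&+2\cs{j}\|(\vtheta-\vtheta_j^k)^\top\vZ_{j,j}\|_2^2.
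\end{aligned}
\label{eq:F}
\end{equation}
Up to an additive constant, $F_j$ is the local objective of \cite{yang}. To compare with the closed form given there, differentiate:
\begin{equation}
\tfrac12\nabla F_j(\vtheta)=\vG_j^{-1}\vtheta-\vd_j-\vS_j\vtheta_j^k-\sum_{p\in\cN_j}\vP_{j,p}\vtheta_p^k,
\label{eq:grad}
\end{equation}
where
\begin{align*}
\vG_j^{-1}&=\Big(\frac1N+2\cs{j}+|\cN_j|\cn{j}\Big)\vZ_{j,j}\vZ_{j,j}^\top\\
&\quad+\frac{\lambda}{J}\vI_{D_j}+\sum_{p\in\cN_j}\cn{p}\vZ_{j,p}\vZ_{j,p}^\top,\\
\vd_j&=\frac1N\vZ_{j,j}\vY_j^\top,\qquad \vS_j=2\cs{j}\vZ_{j,j}\vZ_{j,j}^\top,\\
\vP_{j,p}&=\cn{j}\vZ_{j,j}\vZ_{p,j}^\top+\cn{p}\vZ_{j,p}\vZ_{p,p}^\top.
\end{align*}
Thus $\vtheta_j^{k+1}=\vG_j(\vd_j+\vS_j\vtheta_j^k+\sum_{p\in\cN_j}\vP_{j,p}\vtheta_p^k)$, which is the update in \cite[Algorithm~1]{yang}. The descent proof uses only the description (\ref{eq:F}).

\section{Convergence Analysis}
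\label{sec:conv}
No node would increase $\cL$ if it moved alone. The question is whether the moves can spoil each other when they are made together. Proposition~1 of \cite{yang} states that they cannot if
\begin{equation}
\cs{j}\geqslant\frac{|\cN_j|\cn{j}}{2}+\frac{\vlambda_{\max}\big(\sum_{p\in\cN_j}\cn{p}\vZ_{j,p}\vZ_{j,p}^\top\big)}{2\vlambda_{\min}\big(\vZ_{j,j}\vZ_{j,j}^\top\big)}
\label{eq:old}
\end{equation}
for every $j$. The right-hand side is nonnegative whenever it is defined, so the next statement contains that result.

\begin{proposition}
\label{prop:main}
If $\cs{j}\geqslant0$ for every $j$, then for any $\vTheta^k$,
\[
\cL(\vTheta^{k+1})\leqslant\cL(\vTheta^k).
\]
\end{proposition}

Unlike (\ref{eq:old}), this hypothesis can be met when $\vZ_{j,j}\vZ_{j,j}^\top$ is singular, for instance on a node with more features than samples. It covers the choice $\cs{j}=5\cn{j}$ in the experiments of \cite{yang}, whatever the data. Since it concerns a single step, it also covers the suggestion in \cite{yang} to begin with a small self-penalty and raise it over time.

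\vspace{1em}
\noindent\textit{Proof of Proposition~\ref{prop:main}.}
Write $\vTheta=\vTheta^k$ and $\vTheta^{k+1}=\vTheta+\vh_1+\cdots+\vh_J$, where $\vh_j$ is zero outside block $j$.

\emph{Reflect.} The function $q_j(t)=F_j\big(\vtheta_j^k+t(\vtheta_j^{k+1}-\vtheta_j^k)\big)$ is a polynomial of degree at most two with a minimum at $t=1$, so it is symmetric about $t=1$. The self-penalty in (\ref{eq:F}) is nonnegative and vanishes at $t=0$. Hence
\begin{equation}
\cL(\vTheta+2\vh_j)\leqslant q_j(2)=q_j(0)=\cL(\vTheta).
\label{eq:reflect}
\end{equation}

\emph{Average.} Let $g$ be a term of $\cL$, involving the blocks $a\neq b$. (If it involves only block $a$, read $\vh_b$ as $\boldsymbol{0}$.) Then $g(\vTheta^{k+1})=g(\vTheta+\vh_a+\vh_b)$, so convexity gives
\begin{equation}
g(\vTheta^{k+1})\leqslant\tfrac12g(\vTheta+2\vh_a)+\tfrac12g(\vTheta+2\vh_b).
\label{eq:mid}
\end{equation}
Moving any other block leaves $g$ unchanged, so (\ref{eq:mid}) says that
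\[
g(\vTheta^{k+1})-g(\vTheta)\leqslant\frac12\sum_{j=1}^J\big[g(\vTheta+2\vh_j)-g(\vTheta)\big].
\]
Summing over all terms and using (\ref{eq:reflect}), we get
\[
\cL(\vTheta^{k+1})-\cL(\vTheta)\leqslant\frac12\sum_{j=1}^J\big[\cL(\vTheta+2\vh_j)-\cL(\vTheta)\big]\leqslant0,
\]
as claimed. \qed

\vspace{1em}
Because $\cL\geqslant0$, the objective values converge, which is the conclusion drawn in \cite{yang}. Keeping the slack in (\ref{eq:mid}) also identifies the limit. Put $\mu=\lambda/J$. Since $\cL-\mu\|\cdot\|_2^2$ is convex, $\cL$ has a unique minimizer $\vTheta^\ast$. Let $e_k=\cL(\vTheta^k)-\cL(\vTheta^\ast)$.

\begin{corollary}
\label{cor:rate}
Let the self-penalties be nonnegative and bounded, possibly varying with $k$, and let $\beta\geqslant\vlambda_{\max}(\vG_j^{-1})$ for all nodes and iterations. Then
\[
\mu\|\vTheta^k-\vTheta^\ast\|_2^2\leqslant e_k\leqslant\big(1-\mu^2/\beta^2\big)^ke_0.
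\]
\end{corollary}

\noindent\textit{Proof of Corollary~\ref{cor:rate}.}
For the term $g=\mu\|\vtheta_a\|_2^2$, the two sides of (\ref{eq:mid}) differ by exactly $\mu\|\vh_a\|_2^2$. The preceding proof therefore gives
\[
e_k-e_{k+1}\geqslant\mu\|\vTheta^{k+1}-\vTheta^k\|_2^2.
\]
By (\ref{eq:F}) and (\ref{eq:grad}), block $j$ of $\nabla\cL(\vTheta^k)$ equals $\nabla F_j(\vtheta_j^k)=2\vG_j^{-1}(\vtheta_j^k-\vtheta_j^{k+1})$. Hence $\|\nabla\cL(\vTheta^k)\|_2\leqslant2\beta\|\vTheta^{k+1}-\vTheta^k\|_2$. Convexity of $\cL-\mu\|\cdot\|_2^2$ gives, for all $\vTheta$ and $\vu$,
\begin{equation}
\begin{aligned}
\cL(\vTheta+\vu)-\cL(\vTheta)&\geqslant\nabla\cL(\vTheta)^\top\vu+\mu\|\vu\|_2^2\\
&\geqslant-\|\nabla\cL(\vTheta)\|_2^2/(4\mu).
\end{aligned}
\label{eq:sc}
\end{equation}
Taking $\vTheta=\vTheta^k$ and $\vu=\vTheta^\ast-\vTheta^k$, we obtain
\[
e_k\leqslant\frac{\beta^2}{\mu}\|\vTheta^{k+1}-\vTheta^k\|_2^2\leqslant\frac{\beta^2}{\mu^2}(e_k-e_{k+1}).
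\]
As $\beta\geqslant\mu$, the upper bound follows by induction. The lower bound is the first line of (\ref{eq:sc}) with $\vTheta=\vTheta^\ast$ and $\vu=\vTheta^k-\vTheta^\ast$. \qed

\section{Numerical Examples}
\label{sec:ex}
The following examples are exact and play no part in the proofs.

\subsection{Descent Below the Threshold}
Take two adjacent nodes, each with one sample and one feature. Let all $\vZ_{i,j}=1$, and let $\vY_1=1$, $\vY_2=-1$, $\lambda=1$, and $\cn{j}=1$. Then
\[
\cL=1-\theta_1+\theta_2+\theta_1^2+\theta_2^2+2(\theta_1-\theta_2)^2.
\]
Condition (\ref{eq:old}) requires $\cs{j}\geqslant1$. With $\cs{j}=0$, the algorithm moves from $(0,0)$ to $(\frac16,-\frac16)$. The doubled steps lead to $(\frac13,0)$ and $(0,-\frac13)$, where $\cL$ has its initial value $1$. The new iterate is their midpoint, where $\cL=\frac{17}{18}$.

This also shows why a threshold appears in \cite{yang}. The change $-\frac1{18}$ consists of $-\frac16$ from the two local minimizations and $+\frac19$ from the cross term. The argument of \cite{yang} discards the first amount, so the self-penalty alone has to offset the second.

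\subsection{Both Ingredients Are Needed}
Consider the same update without self-penalties, started at the origin, on two other objectives. For the quadratic $(\theta_1+\theta_2+\theta_3-1)^2$, which couples three blocks, every coordinate moves to $1$ and the value rises from $1$ to $4$. Here the averaging step fails. Next let $\varphi(t)=t^2$ for $t\leqslant0$ and $\varphi(t)=2t^2$ for $t>0$. For the convex objective $\varphi(\theta_1+\theta_2-1)$, which couples only two blocks, both coordinates move to $1$ and the value rises from $1$ to $2$. Here the reflection step fails.

\section{Conclusion}
\label{sec:concl}
The descent of DeKRR-DDRF follows from two properties of its model: the local problems are quadratic, and each convex term involves at most two nodes. The first allows a node to double its step, and the second turns the doubled steps into a bound for the parallel one. Consequently, any fixed nonnegative self-penalties give monotone descent and linear convergence, whichever features the nodes select.

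\end{document}
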